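# The Evidence as an Occam Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The *evidence* for a Gaussian process classifier is a Gaussian orthant probability $P_Y$. It controls the PAC-Bayes risk bound of the Bayes point machine, but it has no closed form. This paper proves that, for every kernel and every labelled sample,

$$
\frac{|\Sigma|}{|K|}\;\le\; P_Y\;\le\;\sqrt{\frac{|\Sigma|}{|K|}},
$$

where $K\succ0$ and $\Sigma$ are the prior and posterior covariances of the training outputs, and $|\cdot|$ is the determinant. The lower bound follows from a dimension-free strengthening of the slicing theorem of convex geometry. Under a Gaussian prior and any log-concave likelihood, the KL divergence from the posterior to its Gaussian fit is at most the *effective* number of parameters. The theorem also gives a universal error bar for MacKay's evidence formula, and shows that the D-criterion of experimental design measures information to within a factor of two.

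## 1 Introduction

A Bayesian learner generalises when the observed labels were not too improbable under its prior. This prior probability, the *evidence*, is used to choose between models (MacKay, 1992) and to certify their risk (Seeger, 2002). It is an integral with one variable per training point, so in practice it is replaced by an approximation whose error is usually unknown.

### 1.1 The Evidence

Fix a kernel $k$, inputs $X=\{x_1,\dots,x_n\}$ and labels $Y\in\{\pm1\}^n$. Assume that the Gram matrix $K:=K_{XX}$ is invertible. A Gaussian process (GP) gives the training outputs the prior $\Upsilon\sim P_{\rm GP}:=\mathcal N(0,K)$. The **evidence** is

$$
P_Y:=\mathbb P[\operatorname{sign}\Upsilon=Y].
$$

Conditioning on this event gives the **posterior** $Q_{\rm GP}$, with mean $\bar Y$ and covariance $\Sigma$. Write $f_\Upsilon(x):=K_{xX}K^{-1}\Upsilon$ for the kernel interpolator of $\Upsilon$. The **Bayes point** is $f_{\bar Y}$.

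Bernstein, Farhang & Yue (2021) bound the risk of the Bayes point in terms of $\log(1/P_Y)$. To evaluate their bounds, they prove $\log(1/P_Y)\le\mathcal A$, where

$$
\mathcal A:=n(\log2-\tfrac12)+|K|^{1/n}\left[(\tfrac12-\tfrac1\pi)\operatorname{tr}K^{-1}+\tfrac1\pi Y^TK^{-1}Y\right].
$$

By the AM–GM inequality, $\mathcal A\ge n(\log 2-1/\pi)>0.37n$ on every sample. The resulting risk bound for the interpolator therefore never falls below $0.84$. This leaves open what actually determines the evidence.

### 1.2 Volume vs. Variance

The classical answer is the **Occam factor** $\sqrt{|\Sigma|/|K|}$, which compares the volume of the posterior's error ellipsoid with that of the prior (MacKay, 1992). Its usual derivation assumes that the posterior is nearly Gaussian. A Gaussian truncated to an orthant has hard walls and need not be close to any Gaussian.

One direction survives, because Gaussians maximise entropy at fixed covariance. Small variance thus forces small evidence. A risk bound needs the converse: a posterior that keeps its variance must also keep its prior mass.

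### 1.3 Dimension vs. Effective Dimension

For Lebesgue measure, this converse is Bourgain's slicing problem, solved by Klartag & Lehec (2025). Their theorem implies that the Occam factor gives the log-evidence up to an error of order $n$. That is too large for learning theory, where the bound is divided by $n$ and the aim is to show that $\log(1/P_Y)\ll n$.

This paper replaces the dimension by the **effective dimension** $\operatorname{tr}(I-K^{-1}\Sigma)$, which is MacKay's count of well-determined parameters. Directions that the data barely constrain contribute almost nothing to it. The error then never exceeds the main term.

### 1.4 Contributions

On the geometric side, this paper proves that:

- **§3.2** The total squared skewness of a posterior is at most four times its effective dimension. The constant is sharp.
- **§3.4** The KL divergence from a posterior to its Gaussian fit is at most its effective dimension. This is the main theorem.

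For Bayesian inference, it deduces that:

- **§4.1** MacKay's formula, evaluated at the posterior mean, gives the log-evidence to within $1.5$ nats per effective parameter.
- **§4.2** For GP classification, the Occam factor gives the log-evidence to within a factor of two.
- **§4.3** The same factor of two holds for the information gained from an experiment.

For kernel interpolation, it obtains:

- **§5** A risk bound for the Bayes point in terms of $|\Sigma|/|K|$, and a replacement for $\mathcal A$ that is computed by a convex program and is tight up to a logarithm.

## 2 Related Work

**Bayes point machines.** Herbrich et al. (2001) proposed classifying with the centre of mass of version space. Gilad-Bachrach et al. (2004) and Bernstein et al. (2021) compared it with the ensemble using the mean voter theorem of Caplin & Nalebuff (1991). That comparison is used unchanged in §5.

**Approximating the evidence.** Inserting posterior moments into Laplace's formula is known as the Laplace–Metropolis estimator (Lewis & Raftery, 1997). Spokoiny (2023) bounds the error of Laplace approximation in terms of an effective dimension, for smooth likelihoods with small third derivatives. The bounds here are coarser in that regime, but they need no smoothness and no condition on the sample size. Harvey et al. (2026) study how loose variational bounds affect model selection.

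**Gaussian orthant probabilities.** These can be estimated by randomised algorithms (Botev, 2017; Cousins & Vempala, 2018) or by expectation propagation (Cunningham et al., 2011). The main result here is an inequality that identifies what their size depends on. The convex program in §5 is a hard-margin version of the Gaussian margin machine (Crammer et al., 2009). This paper adds its two-sided comparison with the evidence.

**The slicing problem.** Bobkov & Madiman (2011) showed that slicing is equivalent to an $O(d)$ bound on the KL divergence from a log-concave distribution on $\mathbb R^d$ to its Gaussian fit. Klartag & Lehec (2025) proved that bound using an estimate of Guan (2024). Theorem 1 implies it, whereas no improvement of its constant would give a dimension-free statement. Courtade & Fathi (2020) prove a related stability result in Wasserstein distance.

**Sources of the method.** The case $B=0$ of Lemma 2 appears in Chen & Klartag (2026). The proof below follows their use of the moment map, including their comparison of third derivatives, which builds on Klartag (2014). The addition is to retain the curvature of the prior. The operator in Lemma 3 generates Eldan's (2013) stochastic localisation in one direction. Third moments were linked to slicing by Eldan & Klartag (2011), and Klartag (2018) studied variations of extremal bodies. The new step is a maximum principle that varies the posterior and the prior curvature together.

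## 3 Theory of the Occam Factor

> *Can a convex set keep its variance and lose its mass?*

Call a pair $(Q,B)$ **admissible** if $B$ is a positive definite $d\times d$ matrix and $Q$ is a probability distribution on $\mathbb R^d$ whose density $q$ makes

$$
w\mapsto q(w)\exp(\tfrac12w^TBw)
$$

log-concave. The density may vanish outside a convex set. The posterior of the prior $\mathcal N(0,K)$ under a log-concave likelihood is admissible with $B=K^{-1}$.

Let $m$, $\Sigma$ and $h(Q)$ be the mean, covariance and differential entropy of $Q$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $B\Sigma$, which are the fractions of prior variance that the posterior retains. Define:

1. The **effective dimension** $\tau:=\sum_i(1-\lambda_i)=d-\operatorname{tr}(B\Sigma)$.
2. The **shrinkage** $\psi:=\sum_i\log(1/\lambda_i)=-\log|B\Sigma|$.
3. The **non-Gaussianity** $G:=\mathrm{KL}(Q\,\|\,\mathcal N(m,\Sigma))=\tfrac12\log|2\pi \mathrm e\Sigma|-h(Q)$.

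All three are invariant under invertible affine changes of variable, with $B$ transformed as a quadratic form. One may therefore assume that $Q$ is **isotropic**, meaning $m=0$ and $\Sigma=I$, and that $B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

The proof uses two opposing bounds on skewness. Section 3.2 shows that no posterior is very skewed. Sections 3.3 and 3.4 show that a worst counterexample to the theorem would have to be.

### 3.1 Four Tools

The following published results are used without proof.

**(T1) Contraction** (Caffarelli, 2000). If $(Q,I)$ is admissible, then $Q$ is the law of $F(g)$ for some 1-Lipschitz map $F$, where $g\sim\mathcal N(0,I)$.

**(T2) Variance inequality** (Brascamp & Lieb, 1976). Let $\nu=\mathrm e^{-\varphi}$ be a probability density on $\mathbb R^d$, with $\varphi$ smooth and $\nabla^2\varphi\succ0$. Every smooth bounded $u$ satisfies $\operatorname{Var}_\nu u\le\mathbb E_\nu[\nabla u^T(\nabla^2\varphi)^{-1}\nabla u]$.

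**(T3) Moment map** (Berman & Berndtsson, 2013; Cordero-Erausquin & Klartag, 2015; the Hessian bound is from Klartag, 2014). Let $Q$ have mean zero and density $\mathrm e^{-V}$ on a bounded open convex set $\Omega$. Suppose that $V$ is convex and smooth, with bounded derivatives of all orders. Then there is a smooth convex $\varphi:\mathbb R^d\to\mathbb R$ such that $\nu=\mathrm e^{-\varphi}$ is a probability density and $\nabla\varphi$ is a diffeomorphism onto $\Omega$ that pushes $\nu$ to $Q$. Its Hessian is positive definite and bounded.

**(T4) Compactness** (Cule & Samworth, 2010; Kim & Samworth, 2016). Isotropic log-concave densities on $\mathbb R^d$ obey a common bound $q(w)\le \mathrm e^{b_d-a_d\|w\|}$ with $a_d>0$. Every sequence of them has a subsequence that converges almost everywhere to an isotropic log-concave density.

> **Lemma 1 (Shrinkage).** For an admissible pair, $0<\lambda_i\le1$, and hence $0\le\tau\le\psi$. If $\tau=0$, then $Q$ is Gaussian.

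*Proof.* Change variables so that $B=I$, and take $F$ from (T1). The Gaussian Poincaré inequality gives $\operatorname{Var}(v^TF(g))\le\|v\|^2$, so $\Sigma\preceq I$. If $\tau=0$, then for an independent copy $g'$ of $g$,

$$
\mathbb E\|F(g)-F(g')\|^2=2d=\mathbb E\|g-g'\|^2.
$$

So the contraction $F$ preserves all distances and is affine. ∎

### 3.2 A Skewness Lemma

For isotropic $Q$, define the third moment matrices $T_i$ and the **skewness matrix** $M$ by

$$
T_i:=\mathbb E_Q[w_i\,ww^T],\qquad M_{ij}:=\tfrac14\operatorname{tr}(T_iT_j).
$$

> **Lemma 2 (Skewness).** If $(Q,B)$ is admissible and $Q$ is isotropic, then
> $$\operatorname{tr}[(I+2B)M]\le\tau.$$

*Proof.* Steps 1–4 assume that $Q$ satisfies the hypotheses of (T3), so that $\nabla^2V\succeq B$ on $\Omega$. Step 5 removes this assumption. Write $H:=\nabla^2\varphi$, and write $H^{ij}$ for the entries of $H^{-1}$. Subscripts on scalar functions denote partial derivatives. Derivatives of $V$ are evaluated at $\nabla\varphi$, and expectations are under $\nu$.

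*Step 1: differentiate the transport equation.* The change of variables formula reads

$$
\log|H|=V(\nabla\varphi)-\varphi. \tag{1}
$$

Define

$$
Lu:=\sum_{i,j}H^{ij}u_{ij}-\sum_iV_iu_i,\qquad \Gamma(u,v):=\nabla u^TH^{-1}\nabla v,\qquad \Gamma(u):=\Gamma(u,u).
$$

Since $\sum_j\partial_jH^{ij}=-\sum_lH^{il}\partial_l\log|H|$, one derivative of (1) gives $\sum_j\partial_j(\mathrm e^{-\varphi}H^{ij})=-\mathrm e^{-\varphi}V_i$. So for smooth $u$ and compactly supported Lipschitz $v$,

$$
\mathbb E[v\,Lu]=-\mathbb E\,\Gamma(u,v). \tag{2}
$$

Two derivatives of (1) give, with $L$ applied entrywise,

$$
LH=R-H+H(\nabla^2V)H,\qquad R_{kl}:=\operatorname{tr}(H^{-1}\partial_kH\,H^{-1}\partial_lH). \tag{3}
$$

*Step 2: a pointwise inequality.* Put $U:=\tfrac12\operatorname{tr}H^2$ and $D:=\sum_{k,l}\Gamma(H_{kl})$. By (3),

$$
LU=D+\operatorname{tr}(HR)-\operatorname{tr}H^2+\operatorname{tr}[(\nabla^2V)H^3].
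$$

At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_1,\dots,h_d)$. There, $D=\sum\varphi_{ijk}^2/h_i$ and $\operatorname{tr}(HR)=\sum\varphi_{ijk}^2h_k/(h_ih_j)$. The tensor $\varphi_{ijk}$ is symmetric, so

$$
\operatorname{tr}(HR)-D=\sum_{i,j,k}\varphi_{ijk}^2\,\frac{(h_i-h_j)^2+(h_j-h_k)^2+(h_k-h_i)^2}{6\,h_ih_jh_k}\ge0.
$$

Also $\nabla^2V\succeq B$, and $H^3\succeq2H^2-H$ because $H(H-I)^2\succeq0$. Hence

$$
LU\ge2D+\zeta,\qquad \zeta:=\operatorname{tr}[B(2H^2-H)]-\operatorname{tr}H^2. \tag{4}
$$

The function $\zeta$ is bounded by (T3).

*Step 3: integrate.* The function $\varphi$ is bounded below and has compact sublevel sets. The function $L\varphi=d-\nabla V^T\nabla\varphi$ is bounded. Applying (2) with $u=\varphi$ and $v=(2a-\varphi)_+$ gives

$$
\mathbb E\big[\Gamma(\varphi)\,\mathbb I[\varphi<2a]\big]=O(a)\qquad\text{as }a\to\infty.
$$

The cutoffs $\chi_a:=\min\{1,(2-\varphi/a)_+\}$ increase to $1$, and the last display gives $\mathbb E\,\Gamma(\chi_a)=O(1/a)$. By Cauchy–Schwarz, $\Gamma(U)\le(\operatorname{tr}H^2)D$, where $\operatorname{tr}H^2$ is bounded. Multiply (4) by $\chi_a^2$ and apply (2):

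$$
2\,\mathbb E[\chi_a^2D]+\mathbb E[\chi_a^2\zeta]\le-2\,\mathbb E[\chi_a\Gamma(\chi_a,U)]\le O(a^{-1/2})\sqrt{\mathbb E[\chi_a^2D]}.
$$

So $\mathbb E[\chi_a^2D]$ stays bounded, and the right-hand side tends to zero. In the limit,

$$
2\,\mathbb ED+\mathbb E\zeta\le0. \tag{5}
$$

*Step 4: read off the moments.* Ordinary integration by parts gives $\mathbb E[v\varphi_k]=\mathbb E[v_k]$ whenever $v$ and $\nabla v$ are bounded. Since $\nabla\varphi\sim Q$, the choice $v=\varphi_i$ gives $\mathbb EH=I$.

Put $S:=\mathbb EH^2-I$. Applying (T2) to each entry of $H$ gives $\mathbb ED\ge\operatorname{tr}S$. Moreover,

$$
\mathbb E\zeta=2\operatorname{tr}(BS)+\operatorname{tr}B-\operatorname{tr}S-d.
$$

So (5) yields

$$
\operatorname{tr}[(I+2B)S]\le d-\operatorname{tr}B=\tau. \tag{6}
$$

Next, the choice $v=\varphi_i\varphi_j$ gives

$$
(T_i)_{jk}=\mathbb E[H_{ik}\varphi_j]+\mathbb E[H_{jk}\varphi_i].
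$$

The left-hand side is symmetric in $i,j,k$. Permuting the indices shows that $\mathbb E[H_{ij}\varphi_k]=\tfrac12(T_i)_{jk}$. The functions $1,\varphi_1,\dots,\varphi_d$ are orthonormal. For any $z\in\mathbb R^d$, Bessel's inequality applied to each entry of $Hz$ gives

$$
\mathbb E\|Hz\|^2\ge\|z\|^2+z^TMz.
$$

Thus $S\succeq M$, and (6) proves the claim.

*Step 5: approximate.* In general, $q=\exp(-\tfrac12w^TBw-W)$, with $W$ convex and continuous on the interior of the support. Exhaust this interior by bounded open convex sets $\Omega_j$ whose closures lie inside it. Mollify $W$ to get a smooth convex function near the closure of $\Omega_j$ that is within $1/j$ of $W$ on $\Omega_j$.

The moments of the resulting distributions on $\Omega_j$ converge to those of $Q$. After centring and whitening, they satisfy the hypotheses of (T3), with curvature matrices $\Sigma_j^{1/2}B\Sigma_j^{1/2}\to B$. The inequality passes to the limit. ∎

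### 3.3 A Tilting Lemma

Let $Q$ be isotropic and $B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Fix a coordinate $i$, and change the prior in that coordinate while keeping the likelihood:

$$
q_{\theta,s}(w)\propto q(w)\exp(\theta w_i-\tfrac12sw_i^2),\qquad B_s:=B+s\,e_ie_i^T.
$$

This pair is admissible for all $(\theta,s)$ near the origin. Let $\mathcal L_i$ denote the operator $\partial_s+\tfrac12\partial_\theta^2$, evaluated at the origin.

> **Lemma 3 (Tilting).**
> $$\mathcal L_iG=-M_{ii},\qquad \mathcal L_i\tau=-(1-\lambda_i),\qquad \mathcal L_i\psi=2M_{ii}-\frac{1-\lambda_i}{\lambda_i}.$$

*Proof.* Both $q$ and $q\log q$ have Gaussian tails, so one may differentiate under the integral. Including the normalising constant, at the origin,

$$
\partial_\theta q=w_iq,\qquad \partial_\theta^2q=(w_i^2-1)q,\qquad \partial_sq=-\tfrac12(w_i^2-1)q.
$$

Therefore $\mathcal L_iq=0$, and $\mathcal L_i$ annihilates every raw moment. Since $\partial_\theta m=e_i$ and $\Sigma=\mathbb E[ww^T]-mm^T$, it follows that

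$$
\partial_\theta\Sigma=T_i,\qquad \mathcal L_i\Sigma=-e_ie_i^T.
$$

The chain rule now gives

$$
\mathcal L_ih=-\tfrac12\int w_i^2q=-\tfrac12,\qquad
\mathcal L_i\log|\Sigma|=-1-\tfrac12\operatorname{tr}T_i^2=-1-2M_{ii}.
$$

Finally, $\mathcal L_i\log|B_s|=1/\lambda_i$ and $\mathcal L_i\operatorname{tr}(B_s\Sigma)=1-\lambda_i$. Substitute these into the definitions of $G$, $\tau$ and $\psi$. ∎

### 3.4 Slicing without Dimension

> **Theorem 1 (Dimension-free slicing).** Every admissible pair, in every dimension, satisfies
> $$G\le\tau\qquad\text{and}\qquad G\le\frac\psi6+\frac\tau3\le\frac\psi2.$$

*Proof.* Fix $d$, and fix $\alpha,\beta>0$ such that

$$
\beta+\sqrt{8\alpha\beta}>1. \tag{7}
$$

The aim is to show that $\mathcal F:=G-\alpha\psi-\beta\tau$ is never positive.

*The supremum of $\mathcal F$ is attained.* The pair $(\mathcal N(0,I),I)$ has $\mathcal F=0$. By affine invariance, there is a maximising sequence of isotropic pairs $(Q_j,B_j)$ with $\mathcal F\ge0$.

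The densities are uniformly bounded by (T4), so $G$ is bounded along the sequence. Then $\psi$ is bounded too, since $\alpha\psi\le G$. With Lemma 1, this confines the eigenvalues of $B_j$ to a compact subset of $(0,1]$.

Pass to a subsequence along which $B_j\to B\succ0$ and $q_j\to q$ almost everywhere. The limit is isotropic. It is admissible because a pointwise lower limit of log-concave functions is log-concave. The entropies converge by dominated convergence, since (T4) bounds $|q_j\log q_j|$ by a constant times $\mathrm e^{-a_d\|w\|/2}$. So $(Q,B)$ maximises $\mathcal F$ over all admissible pairs.

*The maximiser is Gaussian.* Rotate so that $B$ is diagonal. At a maximum, $\partial_s\mathcal F=0$ and $\partial_\theta^2\mathcal F\le0$. Hence $\mathcal L_i\mathcal F\le0$ for every $i$. By Lemma 3, this says

$$
(1-\lambda_i)\left(\frac\alpha{\lambda_i}+\beta\right)\le(1+2\alpha)M_{ii}. \tag{8}
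$$

By the AM–GM inequality,

$$
(1+2\lambda_i)\left(\frac\alpha{\lambda_i}+\beta\right)=2\alpha+\beta+\frac{\alpha}{\lambda_i}+2\beta\lambda_i\ge2\alpha+\beta+\sqrt{8\alpha\beta}.
$$

Multiply (8) by $1+2\lambda_i$, sum over $i$, and apply Lemma 2:

$$
\left(2\alpha+\beta+\sqrt{8\alpha\beta}\right)\tau\le(1+2\alpha)\operatorname{tr}[(I+2B)M]\le(1+2\alpha)\,\tau.
$$

By (7), this forces $\tau=0$. Lemma 1 then gives $G=\psi=0$, so the maximum of $\mathcal F$ is zero.

Thus $G\le\alpha\psi+\beta\tau$ whenever (7) holds. Letting $(\alpha,\beta)$ tend to $(0,1)$ and to $(\tfrac16,\tfrac13)$ gives the two bounds. The last inequality is $\tau\le\psi$. ∎

Any log-concave density becomes admissible after multiplication by $\mathrm e^{-s\|w\|^2/2}$ and normalisation. Since $\tau\le d$, letting $s\to0$ gives $G\le d$, which is the entropic form of the slicing theorem.

## 4 GPs, Evidence and Information

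Consider a prior $P=\mathcal N(0,K)$ and a likelihood $\mathrm e^{-W}$, where $W:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex. This covers probit, logistic, softmax and zero–one likelihoods. Suppose that the evidence $Z:=\mathbb E_P\,\mathrm e^{-W}$ is positive, and let $Q$ be the posterior. Direct calculation gives

$$
\log\frac1Z=\mathbb E_QW+\mathrm{KL}(Q\|P),\qquad
\mathrm{KL}(Q\|P)=G+\tfrac12\left(m^TK^{-1}m+\psi-\tau\right). \tag{9}
$$

### 4.1 MacKay's Formula at the Bayes Point

Evaluated with the posterior mean and covariance, MacKay's estimate of the evidence is

$$
\widehat Z:=\mathrm e^{-W(m)}\cdot \mathrm e^{-\frac12m^TK^{-1}m}\cdot\sqrt{|\Sigma|/|K|}.
$$

> **Corollary 1 (Universal error bar).** For every log-concave likelihood,
> $$-\tfrac12\tau\le\log(\widehat Z/Z)\le\tfrac32\tau.$$

*Proof.* Put $J:=\mathbb E_QW-W(m)$. By (9), $\log(\widehat Z/Z)=J+G-\tau/2$. Theorem 1 gives $0\le G\le\tau$, and Jensen's inequality gives $J\ge0$. It remains to show that $J\le\tau$.

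The posterior minimises $\mathbb E[W+\tfrac12w^TK^{-1}w]-h$ over all distributions. Compare it with the law of $(1-\epsilon)w+\epsilon m$, where $w\sim Q$. By convexity of $W$,

$$
0\le-\epsilon J+\tfrac12\left[(1-\epsilon)^2-1\right]\operatorname{tr}(K^{-1}\Sigma)-d\log(1-\epsilon).
$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. ∎

### 4.2 Gaussian Orthant Probabilities

Return to the setting of §1.1, where $d=n$, $m=\bar Y$ and $Z=P_Y$. The squared RKHS norm of the Bayes point is $\|f_{\bar Y}\|_{\mathcal H}^2=\bar Y^TK^{-1}\bar Y$.

> **Theorem 2 (Evidence and Occam factor).** For every positive definite $K$ and every $Y\in\{\pm1\}^n$,
> $$\frac{|\Sigma|}{|K|}\le P_Y\le\sqrt{\frac{|\Sigma|}{|K|}}.$$
> Moreover $\tau=\|f_{\bar Y}\|_{\mathcal H}^2$, and
> $$0\le\log\frac1{P_Y}-\frac12\log\frac{|K|}{|\Sigma|}\le\|f_{\bar Y}\|_{\mathcal H}^2.$$

*Proof.* Under the prior, the length and direction of $K^{-1/2}\Upsilon$ are independent. The event $\operatorname{sign}\Upsilon=Y$ depends only on the direction. Hence

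$$
n=\mathbb E_{Q_{\rm GP}}[\Upsilon^TK^{-1}\Upsilon]=\bar Y^TK^{-1}\bar Y+\operatorname{tr}(K^{-1}\Sigma),
$$

which is the identity for $\tau$. Since $W=0$ on the orthant, (9) reduces to $\log(1/P_Y)=\psi/2+G$. Theorem 1 gives $0\le G\le\min\{\psi/2,\tau\}$. ∎

The proof applies to any convex cone with non-empty interior. In particular, it covers multiclass GP classification by the largest output.

### 4.3 Information from Variance

Suppose that $w\sim\mathcal N(0,K)$, and that an experiment returns an outcome $o$ whose likelihood $p(o\mid w)$ is log-concave in $w$. Let $\Sigma_o$ be the posterior covariance. Experimental design often replaces the mutual information $I(w;o)$ by the **D-criterion**

$$
I_{\rm D}:=\tfrac12\,\mathbb E_o\log(|K|/|\Sigma_o|),
$$

appealing to asymptotic normality (Chaloner & Verdinelli, 1995).

> **Corollary 2 (D-criterion).** Every such experiment satisfies $I_{\rm D}\le I(w;o)\le2I_{\rm D}$.

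*Proof.* The law of total covariance gives $\mathbb E_o[m^TK^{-1}m]=\mathbb E_o\tau$. Averaging the second identity in (9) gives $I(w;o)=I_{\rm D}+\mathbb E_oG$. Now use $0\le G\le\psi/2$. ∎

So a design that maximises $I_{\rm D}$ collects at least half as much information as the best design.

## 5 Kernel PAC-Bayes from Two Moments

Theorem 2 requires the posterior covariance, which must usually be estimated by sampling. This section first gives a deterministic substitute, at the price of a logarithm, and then turns both results into risk bounds. Define

$$
\mathcal A_-:=\min\Big\{\mathrm{KL}\big(\mathcal N(u,C)\,\|\,P_{\rm GP}\big)\;:\;C\succ0,\ \ y_iu_i\ge\sqrt{C_{ii}}\ \text{ for all }i\Big\}.
$$

Substitute $C=K^{1/2}A^2K^{1/2}$, with $A$ symmetric positive definite. The constraints become $y_iu_i\ge\|AK^{1/2}e_i\|$, and the objective becomes

$$
\tfrac12\left(u^TK^{-1}u+\operatorname{tr}A^2-n\right)-\log|A|.
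$$

This is a strictly convex program with compact sublevel sets. Let $(Y_\star,C)$ be its solution, and put

$$
r:=Y_\star^TK^{-1}Y_\star>0,\qquad \mathcal A_+:=\mathcal A_-+r+r\log(1+n/r).
$$

> **Lemma 4 (A computable bracket).** There is a distribution $Q_{\rm box}$ on the orthant $\operatorname{sign}\Upsilon=Y$, point symmetric about a positive multiple of $Y_\star$, such that
> $$\mathcal A_-\le\log\frac1{P_Y}\le\mathrm{KL}(Q_{\rm box}\|P_{\rm GP})\le\mathcal A_+\le\mathcal A_-\left[3+2\log\left(1+\frac n{2\mathcal A_-}\right)\right].$$

*Proof.* The mean of a non-negative log-concave variable is at least its standard deviation (Karlin et al., 1961). So $(\bar Y,\Sigma)$ is feasible. By Theorem 2, its objective value is $\psi/2\le\log(1/P_Y)$. This is the first inequality.

The second inequality holds for any $Q'$ on the orthant, since $\mathrm{KL}(Q'\|P_{\rm GP})=\mathrm{KL}(Q'\|Q_{\rm GP})+\log(1/P_Y)$.

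Two properties of the solution are needed next. Lowering an eigenvalue of $A$ from above $1$ to $1$ preserves feasibility and decreases the objective, so $C\preceq K$. The constraints are invariant under scaling $(u,A)$, so stationarity gives $r+\operatorname{tr}A^2=n$. Therefore

$$
\mathcal A_-=\tfrac12\log(|K|/|C|),\qquad r=\operatorname{tr}(I-A^2)\le2\mathcal A_-.
$$

The last inequality of the lemma follows, because $r\log(1+n/r)$ increases with $r$.

For the third inequality, put $t:=\sqrt{2\log(1+n/r)}$. Draw $\xi\sim\mathcal N(0,C)$ conditioned on $|\xi_i|<t\sqrt{C_{ii}}$ for all $i$. Let $Q_{\rm box}$ be the law of $tY_\star+\xi$, which lies in the orthant.

Šidák's (1967) inequality says that a centred Gaussian gives a centred box at least the product of its marginal probabilities. So the conditioning event has probability

$$
p\ge(1-\mathrm e^{-t^2/2})^n=(1+r/n)^{-n}\ge \mathrm e^{-r}.
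$$

Since $\mathbb E\xi=0$ and $K^{-1}\preceq C^{-1}$,

$$
\mathrm{KL}(Q_{\rm box}\|P_{\rm GP})=\log\frac1p+\frac12\log\frac{|K|}{|C|}+\frac{t^2r}2+\frac12\mathbb E\big[\xi^T(K^{-1}-C^{-1})\xi\big]\le\mathcal A_+.\qquad ∎
$$

A distribution over training outputs extends to a distribution over functions through the GP conditional. This leaves its KL divergence from the prior unchanged. Its **Gibbs error** $\varepsilon_{\rm Gibbs}$ is the probability that $yf(x)\le0$, for a random such $f$ and a fresh example $(x,y)\sim\mathcal D$. Write $\varepsilon_\Upsilon:=\mathbb P_{\mathcal D}[yf_\Upsilon(x)\le0]$ for the risk of a kernel interpolator.

> **Theorem 3 (Two-moment PAC-Bayes).** Draw $n\ge2$ examples iid from $\mathcal D$, and suppose that $K$ is almost surely invertible. With probability at least $1-\delta$,
> $$\frac{\varepsilon_{\bar Y}}{\mathrm e}\le\varepsilon_{\rm Gibbs}(Q_{\rm GP})\le1-\left(\frac{\delta}{2n}\cdot\frac{|\Sigma|}{|K|}\right)^{\frac1{n-1}},$$
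> and
> $$\varepsilon_{Y_\star}\le2\left[1-\exp\left(-\frac{\mathcal A_++\log(2n/\delta)}{n-1}\right)\right].$$

*Proof.* The PAC-Bayes theorem of Langford & Seeger (2001), in the form of Bernstein et al. (2021, Lemma 7), states the following. With probability at least $1-\delta$, every $Q'$ supported on functions that classify the sample correctly satisfies

$$
\varepsilon_{\rm Gibbs}(Q')\le1-\exp\left(-\frac{\mathrm{KL}(Q'\|P_{\rm GP})+\log(2n/\delta)}{n-1}\right).
$$

Apply this to $Q_{\rm GP}$ using Theorem 2, and to $Q_{\rm box}$ using Lemma 4.

Under $Q_{\rm GP}$, the variable $yf(x)$ is log-concave with mean $yf_{\bar Y}(x)$. Such a variable is at most its mean with probability at least $1/\mathrm e$ (Caplin & Nalebuff, 1991). So $\varepsilon_{\bar Y}\le \mathrm e\cdot\varepsilon_{\rm Gibbs}(Q_{\rm GP})$. Under $Q_{\rm box}$, the variable $yf(x)$ is symmetric about $t\,yf_{Y_\star}(x)$. So $\varepsilon_{Y_\star}\le2\,\varepsilon_{\rm Gibbs}(Q_{\rm box})$. ∎

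Three points help to interpret this theorem.

First, $(|\Sigma|/|K|)^{1/n}$ is the geometric mean of the $\lambda_i$. Up to the confidence term, the accuracy of a posterior draw is at least the typical fraction of prior variance that survives training.

Second, the complexity term $\log(|K|/|\Sigma|)$ is at most twice the exact log-evidence. Likewise, $\mathcal A_+/n\to0$ if and only if $\log(1/P_Y)/n\to0$. Both bounds therefore vanish whenever the exact evidence bound does.

Third, the ensemble $Q_{\rm box}$ is symmetric, so $\operatorname{sign}f_{Y_\star}$ is exactly its majority vote.

## 6 Examples

This section tests the bounds on cases that can be computed by hand. The paper reports no numerical experiments.

### 6.1 Comparing Bounds

Let $K=I+\mathbf 1\mathbf 1^T$ and $Y=\mathbf 1$. Then $\Upsilon_i=g_i-g_0$ for independent standard Gaussians $g_0,\dots,g_n$, so $P_Y=1/(n+1)$.

Here $\mathcal A$ exceeds $0.37n$, and the dimension-dependent slicing theorem leaves an error of order $n$. Theorem 2 places $\log(|K|/|\Sigma|)$ between $\log(n+1)$ and $2\log(n+1)$.

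The point $u=\sqrt2\cdot\mathbf 1$, $C=K$ is feasible for the convex program, so $\mathcal A_-<1$. The logarithm in Lemma 4 therefore cannot be removed.

### 6.2 Quality of the Constants

**Independent outputs.** For $K=I$, one has $P_Y=2^{-n}$ and $\lambda_i=1-2/\pi$. So $P_Y=(|\Sigma|/|K|)^{0.684\ldots}$. The exponent $1$ in the lower bound of Theorem 2 cannot be reduced below this value.

**A narrow wedge.** Take $n=2$, equal labels, and a prior correlation tending to $-1$. Then $P_Y\to0$ while $\tau\le2$. So $\log(1/P_Y)/\psi\to\tfrac12$, and the square root in the upper bound is optimal.

**Far tails.** Condition $j$ coordinates of $\mathcal N(0,I_d)$ to exceed $a$, and let $a\to\infty$. After centring and whitening, these coordinates become centred exponentials. So $\tau\to j$ and $\operatorname{tr}M\to j$, which shows that Lemma 2 is sharp. Also $G\to\tfrac j2\log(2\pi/\mathrm e)\approx0.419j$. The bound $G\le\tau$ is thus within a factor $2.4$ of optimal for every $1\le j\le d$.

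**A non-convex cone.** Condition $\mathcal N(0,I_2)$ on four thin wedges related by quarter turns. The covariance is still $I$, while the probability is arbitrarily small. Convexity is essential.

## 7 Discussion and Future Work

The results lead to three suggestions.

### Suggestion #1: Measure the Covariance

A sampler that estimates the Bayes point also supplies an estimate of $\Sigma$. The exact covariance brackets the evidence, and by Corollary 1 it gives an error bar for every log-concave likelihood. If the intervals of two models are disjoint, their ranking by evidence is settled. A certificate based on finitely many draws must also account for the error in estimating the moments.

### Suggestion #2: Relabel before Interpolating

Bernstein et al. (2021) recommend interpolating the centre-of-mass labels, but find them hard to compute. The labels $Y_\star$ come from one convex program, and their complexity term is larger by at most a logarithmic factor. Theorem 3 does not bound the risk of interpolating the raw labels $Y$. Whether $Y_\star$ outperforms $Y$ on real data remains to be tested.

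### Suggestion #3: Close the Remaining Gaps

This paper does not determine the best exponent in the lower bound of Theorem 2, which lies between $0.684$ and $1$. It also leaves open whether a deterministic polynomial-time algorithm can approximate $\log(1/P_Y)$ to a constant factor. Finally, the posteriors of finite width neural networks are not log-concave in general. The last example of §6.2 shows that an extension to them would have to use more of their structure.

## 8 Conclusion

The Occam factor is usually justified by assuming that the posterior is nearly Gaussian. This paper has shown that a Gaussian prior and a log-concave likelihood suffice. The departure from Gaussianity is then at most one nat per effective parameter, whatever the ambient dimension. For GP classification, the effective number of parameters is the squared norm of the Bayes point, and a ratio of two determinants gives the log-evidence to within a factor of two.
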